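# A WEIGHTED GLIVENKO–CANTELLI THEOREM AND STRONG LAWS OF LARGE NUMBERS ALONG ARBITRARY SEQUENCES OF INTEGERS

Claude

*Autonomous unpublished manuscript*

> Let $\Gamma_n$ be the empirical distribution function of the fractional parts of $a_1x,\dots,a_nx$, where the $a_i$ are any distinct positive integers. For almost all $x$, $\Gamma_n(t)/t\to1$ uniformly for $n^{-1}\exp(\gamma(\log\log n)^2)\le t\le 1$ if $\gamma>\kappa=1.544\ldots$. For each $\gamma<\kappa$ this fails for some sequence. For a positive nonincreasing $f$, the strong law for $f$ and the Glivenko–Cantelli theorem weighted by $f$ hold along every such sequence if $f$ is integrable and $tf(t)$ is nondecreasing near 0, or if $f\in L(\log\log L)^\beta$ with $\beta>3/2$. In the latter class both can fail when $\beta<3/2$. Strong laws for linear functions of order statistics follow.

*Key words and phrases.* Glivenko–Cantelli theorem, uniform distribution, Khinchin's conjecture, GCD sums, order statistics.

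## 1. Introduction

Let $a_1,a_2,\dots$ be distinct positive integers, let $x$ be a uniform $(0,1)$ rv, and let $\xi_i=\{a_ix\}$ be the fractional part of $a_ix$. Each $\xi_i$ has the uniform df $I$, but the $\xi$'s may be strongly dependent. Put
$$\Gamma_n(t)=n^{-1}\sum_{i=1}^n1_{[0,t]}(\xi_i),\qquad \rho_h(\Gamma_n,I)=\sup_{0<t\le1}|\Gamma_n(t)-t|/h(t),$$
where $h$ is positive and nondecreasing on $(0,1]$. Weyl [16] proved that $\Gamma_n\to I$ uniformly with probability one (w.p. 1), whatever the integers are.

For independent uniform rv's much more is known near $t=0$. Wellner [14] showed that $\rho_h(\Gamma_n,I)\to0$ w.p. 1 exactly when $\int_0^1(1/h)\,dI<\infty$. In [15] he showed that $\Gamma_n(t)/t\to1$ w.p. 1 down to values of $t$ just above $n^{-1}\log\log n$. We ask how much of this is true for all sequences of distinct integers.

The proof in [14] applies Kolmogorov's strong law to $1/h$. In our setting the strong law is Khinchin's conjecture, and Marstrand [12] showed that it fails for an indicator function even when $a_i=i$. A monotone function, however, can cause trouble only through its size near the endpoints. So part of our question is how large a monotone function may be and still obey Khinchin's conjecture along every sequence.

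Define
$$\kappa=\min_{\tau>0}\frac{e^\tau-1}{\tau^2}=1.544\ldots,\qquad \Delta_n(\gamma)=n^{-1}\exp\big(\gamma(\log\log n)^2\big).$$
Theorem 2 says that $\Gamma_n(t)/t\to1$ uniformly on $[\Delta_n(\gamma),1]$ w.p. 1 for every sequence if $\gamma>\kappa$, and not for every sequence if $\gamma<\kappa$.

Theorem 3 treats $\rho_h$ and the strong law for $1/h$. When $h(t)/t$ is nonincreasing near 0, Wellner's condition $\int(1/h)\,dI<\infty$ is necessary and sufficient for $\rho_h(\Gamma_n,I)\to0$ w.p. 1 along every sequence. For general nondecreasing $h$ it is not sufficient. The condition
$$\int_0^1\frac{(\log\log(e^e/t))^\beta}{h(t)}\,dt<\infty$$
is sufficient if $\beta>3/2$ and insufficient if $\beta<3/2$. We do not decide the boundary cases $\gamma=\kappa$ and $\beta=3/2$. In Section 5 we deduce, under growth and convergence assumptions, strong laws for
$$T_n=n^{-1}\sum_{i=1}^nc_{ni}\,g(\xi_{ni}),\tag{1}$$
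where $\xi_{n1}\le\dots\le\xi_{nn}$ are the order statistics.

The usual approach to arbitrary sequences is through the variance of $n\Gamma_n(t)$, which is at most $t\sum_{i,j\le n}\gcd(a_i,a_j)/(a_ia_j)^{1/2}$. Following Dyer and Harman [8] and Aistleitner, Berkes and Seip [1], Bondarenko and Seip [4] bounded this sum by
$$n\exp\big(C(\log n\,\log\log\log n/\log\log n)^{1/2}\big),$$
and they showed in [5] that only $C$ can be improved. This gives the ratio theorem when $nt$ exceeds an exponential factor of the same form, and the strong law when $\int(\log(1/t))^{1/2}h(t)^{-1}dt<\infty$. I know of no earlier results of substantially greater range for arbitrary sequences. The companion question, whether small values of $\xi_i$ occur at all, goes back to Cassels [6]; see Hauke-Treuer and Munsch [10] for recent work.

The variance is governed by the mean of a multiplicity $M$, which counts coinciding fractions $j/a_i$. Almost sure behavior depends instead on the distribution of $\log M$, which we study in Section 2. We work one prime at a time with slightly perturbed exponents, an idea related to the methods of Koukoulopoulos and Maynard [11] and of Green and Walker [9]. Our counterexamples, like those in [7] and [5], are sets of divisors of an integer with many prime factors.

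## 2. The multiplicity of a random fraction

Throughout, $n$ is large, $L=\log n$ and $\ell=\log\log n$. The letter $p$ denotes a prime, and $\omega(z)$ is the number of distinct primes dividing $z$. Constants $C$ may depend on fixed parameters. We use $P$ and $\int$ for the variable $x$, and $\Pr$ and $E$ for auxiliary rv's. The only fact needed about primes is Mertens' formula $\sum_{p\le y}1/p=\log\log y+\text{const}+o(1)$.

Let $\Lambda(\tau)=\int_0^1e^{\tau y}dy$. On $[0,\infty)$ the function $\Lambda-\tau\Lambda'$ decreases strictly from 1 to $-\infty$. At its zero $\tau_0$,
$$\kappa=\Lambda(\tau_0)/\tau_0=\Lambda'(\tau_0).$$

**DEFINITION.** Let $A$ be a finite nonempty set of positive integers. Choose $a$ uniformly from $A$, and then $j$ uniformly from $\{0,\dots,a-1\}$. The *multiplicity* is
$$M=\#\{a'\in A:\ a'\le a,\ a'j/a\in\mathbb Z\}.$$

For rational $c\in[0,1)$, let $X_1(c)<X_2(c)<\cdots$ be the members $a$ of $A$ with $ac\in\mathbb Z$. Put $1/X_k(c)=0$ if there are fewer than $k$ of them. Then
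$$\Pr(M=k)=|A|^{-1}\sum_c1/X_k(c).\tag{2}$$

**THEOREM 1.** (A) *Fix $\tau>0$. Uniformly for $|A|\le n$ and $K\ge1$,*
$$\Pr(M\ge K)\le L^{\Lambda(\tau)-1+o(1)}K^{-\tau/\ell}+1/n .$$

(B) *Uniformly for $|A|\le n$ and integers $1\le k\le\ell^3$,*
$$\Pr(2^k\le M<2^{k+1})\le C\ell^{3/2}(\log\ell)/k .$$

(C) *If $\gamma<\kappa$, there is a $\delta>0$ such that for every large $n$ some $A$ with $|A|\le n^{1/4}$ has $\Pr(M\ge e^{\gamma\ell^2})\ge L^{-1+\delta}$.*

(D) *For every large integer $m$ and every integer $K\in[e^{m^2},e^{2m^2}]$, some $A$ with $\log|A|\le e^{5m}$ has $\Pr(K\le M<2K)\ge C^{-1}m^{-1/2}$.*

In particular, (A) gives
$$\Pr(M\ge2^{\ell^3})\le L^{-4}\qquad\text{when }|A|\le n.\tag{3}$$

Some notation is needed for the proof. Given a finite set $\mathcal P$ of primes, let $\mathcal S$ be the set of positive integers with all prime factors in $\mathcal P$. Let $Z$ be independent of $a$, with
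$$\Pr(Z=z)=z^{-1}\prod_{p\in\mathcal P}(1-1/p),\qquad z\in\mathcal S.$$
The exponents of the primes in $Z$ are independent geometric rv's, and $\Pr(d\mid Z)=1/d$ for $d\in\mathcal S$.

Write $d(a,a')=a/\gcd(a,a')$ for the denominator of $a'/a$, so that $a'j/a\in\mathbb Z$ means $d(a,a')\mid j$. Given $a$, as $d$ runs over the divisors of $a$ in $\mathcal S$, the events $\{d\mid j\}$ have the same joint law as the events $\{d\mid Z\}$.

**LEMMA 1.** *Let $\mathcal P=\{p\le n^2\}$, fix $\tau>0$, and put $\theta=\tau/\ell$ and $s=1+\theta$. For functions $g$ on the positive rationals define*
$$U_\lambda g(q)=\sum_{z\in\mathcal S}\lambda^{\omega(z)}z^{-1/s}g(qz).$$
*Then, with norms taken in counting measure, and uniformly for $|A|\le n$ and $0<\lambda\le1$,*
$$\|U_\lambda1_A\|_s^s\le C|A|\exp\big(\lambda\ell(\Lambda(\tau)+o(1))\big).$$

**PROOF.** Define $r$ by $1/r=1/s+1/L$. Then $1<r<s<8/7$, $s-r\ge1/L$ and $\|1_A\|_r^s\le e^2|A|$. It is therefore enough to bound the norm of $U_\lambda$ from $l^r$ to $l^s$.

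Take the exponents of the primes as coordinates. Then $U_\lambda$ is the tensor product of an identity map and, for each $p\in\mathcal P$, the map $g\mapsto g+v$ on functions on $\mathbb Z$, where
$$v(j)=\lambda\sum_{i\ge1}p^{-i/s}g(j+i).$$
Let $N_p$ be the norm of this map from $l^r$ to $l^s$. Since $r\le s$, Minkowski's inequality shows that the norm of $U_\lambda$ is at most $\prod N_p$ (this is the tensorization argument of [3]).

Put $b=\lambda/(p^{1/s}-1)$. Clearly $N_p\le1+b$. If $p\le L^4$, then $p^\theta\le e^{4\tau}$ and so $b\le C\lambda/p$. These primes contribute at most $\exp(C\lambda\log\ell)$ to $\prod N_p^s$.

Now let $p>L^4$, so that $b=(1+o(1))\lambda p^{-1/s}$. Take $g\ge0$ with $\|g\|_r=1$, translated so that its maximum is at 0. Let $y$ be the $l^r$ norm of its restriction to $j\ne0$. For $j\neq0$ we have $g(j)\le \bar y\equiv\min(y,3/4)$, and hence
$$1-\|g\|_s^s=\sum g^r(1-g^{s-r})\ge y^s(1-\bar y^{1/L}).$$
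Also $\|v\|_s\le b$, $v(0)\le by$, and $(g+v)^s\le g^s+s(g+v)^\theta v$. Sum the last inequality over $j$, using Hölder's inequality on $j\ne0$. This gives
$$\|g+v\|_s^s\le1-y^s(1-\bar y^{1/L})+sb(y+b)^\theta+4by.\tag{4}$$

We claim that the right side can exceed 1 only if
$$y\le Cp^{-1/s}L/\log p.\tag{5}$$
If $y\le b$, then (5) holds because $\log p\le2L$. If $y>b$, the last two terms of (4) are at most $Cby^\theta$, so we must have $y(1-\bar y^{1/L})\le Cp^{-1/s}$. Using $\bar y\le3/4$ we first get $y\le CLp^{-1/s}\le p^{-1/2}$. Then $1-\bar y^{1/L}\ge(\log p)/(4L)$, and (5) follows.

Insert (5) in the last two terms of (4) and note that $C^\theta\to1$. We obtain
$$N_p^s\le1+(1+o(1))\lambda p^{-1}(L/\log p)^\theta+C\lambda p^{-3/2}.$$
Finally, $(L/\log p)^\theta=\exp(\tau(1-\ell^{-1}\log\log p))$. So Mertens' formula gives $\sum_{p\le n^2}p^{-1}(L/\log p)^\theta=\ell(\Lambda(\tau)+o(1))$. $\square$

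**PROOF OF THEOREM 1.** For (A) and (B) we keep the notation of Lemma 1. Put
$$M^*(a,z)=\#\{a'\in A:\ a'\le a,\ d(a,a')\le n^2,\ d(a,a')\mid z\},\qquad M^*=M^*(a,Z).$$
The chance that some $d(a,a')>n^2$ divides $j$ is at most $1/n$. So the laws of $M$ and $M^*$ differ by at most $1/n$ on any set.

If $a'$ is counted in $M^*(a,z)$, then $z'=za'/a$ lies in $\mathcal S$ and $z'\le z$. Hence $M^*(a,z)\le z^{1/s}U_11_A(a/z)$. (Bounding a rank in this way is the device of Arikan's guessing inequality [2].) Putting $q=a/z$ and using Hölder's inequality,
$$\sum_{a\in A}\sum_{z\in\mathcal S}\frac{\lambda^{\omega(z)}}{z}M^*(a,z)^\theta\le\sum_qU_\lambda1_A(q)\,(U_11_A(q))^\theta\le\|U_\lambda1_A\|_s\|U_11_A\|_s^\theta.\tag{6}$$
Take $\lambda=1$. Since $\prod_{\mathcal P}(1-1/p)\le C/L$, Lemma 1 gives $E(M^*)^\theta\le L^{\Lambda(\tau)-1+o(1)}$. Markov's inequality proves (A).

For (B) take $\tau=1$ and $\lambda=1/\ell$. By Lemma 1 the right side of (6) is then at most $C|A|$. Put $K=2^k$ and $w=k/(4\ell\log\ell)$. We may assume $w\ge3\ell^{1/2}$, since (B) is otherwise trivial.

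Let $M_0$ be the part of $M^*$ coming from those $a'$ with $\omega(d(a,a'))\le w$. Then $M_0\le\sum M^*(a,d)$, the sum being over $d\mid Z$ with $\omega(d)\le w$. Since $y\mapsto y^\theta$ is subadditive, (6) gives $EM_0^\theta\le C\ell^w=Ce^{k/(4\ell)}$. Therefore
$$\Pr(M_0>K/4)\le Ce^{-k/(4\ell)}\le C\ell/k.\tag{7}$$

Obtain $Z'$ from $Z$ by deleting the whole power of each prime, independently, with probability $\epsilon=3/w\le\ell^{-1/2}$. The chi-square divergence of the law of $Z'$ from that of $Z$ is
$$\prod_{\mathcal P}\big(1+\epsilon^2/(p-1)\big)-1\le C\epsilon^2\ell.$$
So their total variation distance is at most $C\epsilon\ell^{1/2}$. Since $M'\equiv M^*(a,Z')\le M^*$,
$$\Pr(M'<K\le M^*)=\Pr(M^*\ge K)-\Pr(M'\ge K)\le C\ell^{1/2}/w.\tag{8}$$
On the event $\{K\le M^*<2K,\ M_0\le K/4\}$ we have $E(M'\mid a,Z)\le K/4+2Ke^{-3}<K/2$. There $M'<K$ with conditional probability at least $1/2$, so the event has probability at most twice the bound in (8). Together with (7) this proves (B).

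For (C), put $L'=L/\ell^2$ and take $\mathcal P=\{p: L^2<p\le e^{L'}\}$. Let $w$ now be the completely multiplicative function on $\mathcal S$ with $w(p)=L'/\log p$. Then $1\le w(z)\le z$ and $w(p)/p\le1/L$. Put $\Sigma=\sum_{\mathcal S}w(z)/z<\infty$. Divide $\mathcal S\cap[1,n^{1/4}]$ into at most $L^2$ classes
$$\{z:\ Y\le z<2Y,\ W\le w(z)<2W\},\qquad Y,W\text{ powers of }2.$$

Under the law $w(z)/(z\Sigma)$, the mean of $\log z$ is at most $2L'\sum_{\mathcal P}1/p\le2L/\ell$. So the classes carry at least half of this law. Hence some class $\mathcal O$, with parameters $Y,W$, has
$$|\mathcal O|\ge Y\Sigma/(4WL^2).$$
Let $Q$ be a common multiple of its members, and put $A=\{Q/u:u\in\mathcal O\}$. Then $|A|\le n^{1/4}$. Moreover $M$ has the law of $M(u,Z)$, where $u$ is uniform on $\mathcal O$ and
$$M(u,z)=\#\{u'\in\mathcal O:\ u'\ge u,\ u'\mid uz\}.$$

Let $\mathcal Z$ be any class with $\Pr(Z\in\mathcal Z)\ge L^{-4}$, and let its parameters be $Y',W'$. Then $|\mathcal Z|\ge Y'L^{-4}$. Each product $uz$ with $(u,z)\in\mathcal O\times\mathcal Z$ contributes at least $WW'/(4YY')$ to $\Sigma$. So the number of distinct products is at most
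$$4YY'\Sigma/(WW')\le16L^6|\mathcal O||\mathcal Z|/W'.$$
Different pairs with the same product have different values of $M(u,z)$. Thus at least half of all pairs have $M(u,z)>W'/(32L^6)$. Probabilities within a class differ by a factor of at most 2, and so
$$\Pr\big(M(u,Z)>W'/(32L^6)\mid Z\in\mathcal Z\big)\ge1/3.\tag{9}$$

It remains to see how large $w(Z)$ can be. Choose $\tau\in(0,\tau_0)$ with $\Lambda'(\tau)>\gamma$, and put $\theta=\tau/\ell$ and $2\delta=\Lambda(\tau)-\tau\Lambda'(\tau)>0$. By Mertens' formula, the masses $1/(p\ell)$ at the points $\ell^{-1}\log w(p)$ converge to Lebesgue measure on $[0,1]$. Hence
$$Ew(Z)^\theta=\prod_{\mathcal P}\frac{1-1/p}{1-w(p)^\theta/p}=L^{\Lambda(\tau)-1+o(1)}.$$

Under the tilted law proportional to $w(z)^\theta/z$, the exponents are still independent and geometric. The variable $\log w(z)$ then has mean $(\Lambda'(\tau)+o(1))\ell^2$ and variance $O(\ell^3)$, and $\log z$ has mean $O(L')$. So, with tilted probability tending to 1,
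$$z\le n^{1/4}\quad\text{and}\quad\log w(z)=(\Lambda'(\tau)+o(1))\ell^2 .$$
Undoing the tilt, this event has probability $L^{-1+2\delta+o(1)}$ for $Z$. Classes of probability less than $L^{-4}$ account for at most $L^{-2}$ of it. Applying (9) to the other classes that meet the event proves (C).

For (D), put $u=\lceil(2K)^{1/m}\rceil$, so that $2K\le u^m\le4K$ and $u\le3e^{2m}$. The primes in $(e^{3m},\exp(3me^m)]$ have reciprocal sum $m+o(1)$. Divide them into at most $3m^3e^m$ groups, using consecutive intervals $(y,y\exp(m^{-2})]$. Each group has reciprocal sum at most $2/m^2$. Discard the groups with fewer than $u$ primes.

Let $A$ consist of the squarefree products of the remaining primes that omit exactly $u-1$ primes of each group. Then $\log|A|\le3m^3e^m\cdot u\cdot3me^m\le e^{5m}$. For each $a\in A$, the discarded and omitted primes have reciprocal sum at most $2um^2e^{-3m}$. Hence $\sum_{p\mid a}1/p=m+o(1)$.

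Call a fraction *good* if its reduced denominator is a squarefree product of the remaining primes that omits $u$ primes in each of $m$ groups and $u-1$ in each of the others. Thus $j/a$ is good when exactly $m$ prime factors of $a$ divide $j$ and they lie in different groups. The primes $p\mid a$ divide $j$ independently with probabilities $1/p$. So $j/a$ is good with probability at least
$$\prod_{p\mid a}(1-1/p)\cdot\frac{(m+o(1)-2/m)^m}{m!}\ge C^{-1}m^{-1/2}.$$
A good $c$ has exactly $u^m$ numbers $X_k(c)$, all within a factor 2 of one another. The indices $K\le k<2K$ therefore carry at least $1/8$ of $\sum_k1/X_k(c)$. Now (D) follows from (2). $\square$

## 3. A ratio limit theorem

**THEOREM 2.** (A) *If $\gamma>\kappa$, then for every sequence of distinct positive integers*
$$\lim_{n\to\infty}\ \sup_{\Delta_n(\gamma)\le t\le1}|\Gamma_n(t)/t-1|=0\quad\text{w.p. 1.}$$

(B) *If $\gamma<\kappa$, then for some increasing sequence of positive integers*
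$$\limsup_{n\to\infty}\ \sup_{\Delta_n(\gamma)\le t\le1}\Gamma_n(t)/t=+\infty\quad\text{w.p. 1.}$$

The link with Section 2 is the following identity. For $0<t\le1$ and irrational $x$,
$$\#\{a\in A:\{ax\}\le t\}=\sum_c\sum_k1_{[c,\,c+t/X_k(c)]}(x).\tag{10}$$
Intervals with the same left endpoint are nested. Those with different left endpoints obey an overlap estimate of a classical kind (compare [6] and [7]).

**LEMMA 2.** *Let $a,a'$ be positive integers and let $0<t,t'\le1$. Then*
$$\sum_{c\ne c'}P\big([c,c+t/a]\cap[c',c'+t'/a']\big)\le tt',$$
*where $c$ and $c'$ run over the multiples of $1/a$ and $1/a'$ in $[0,1)$.*

**PROOF.** Let $G(y)$ be the length of $[0,t/a]\cap[y,y+t'/a']$. It is nondecreasing for $y\le0$ and nonincreasing for $y\ge0$, and its integral is $tt'/(aa')$. Put $d=\gcd(a,a')$. The difference $c'-c$ is a multiple of $d/(aa')$, and each multiple occurs at most $d$ times. So the sum is at most $d\sum_{i\ne0}G(id/(aa'))\le aa'\int G$. $\square$

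The next lemma turns finite sets into sequences.

**LEMMA 3.** *Let $\mathcal N$ be a set of large powers of 2. For each $n\in\mathcal N$ suppose given a set $A_n$ with $|A_n|\le n^{1/4}$, a positive integer $K_n$, and a rational $t_n\in(0,n^{-3/4}]$. Suppose that the multiplicity of $A_n$ satisfies $\pi_n\equiv\Pr(K_n\le M<2K_n)\ge n^{-1/4}$. Then there are an increasing sequence $(a_i)$ and independent events $F_n\subset\{\Gamma_n(t_n)\ge K_n/n\}$, $n\in\mathcal N$, with*
$$P(F_n)\ge1-\exp\big(-nt_n\pi_n/(8K_n)\big).$$

**PROOF.** Drop the subscript $n$, and let $H$ be the union over $c$ of the nondegenerate intervals $[c,c+t/X_K(c)]$. On $H$, at least $K$ members $a$ of $A$ have $\{ax\}\le t$. By (2) the intervals have total length at least $t|A|\pi/K$. By Lemma 2 their pairwise overlaps total at most $t^2|A|^2/2$. Since $K\le|A|$, we have $t|A|\le\pi/K$. Hence
$$P(H)\ge t|A|\pi/(2K).$$

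Build $(a_i)$ from left to right. In the positions $n/2<i\le n$ place at least $n/(4|A|)$ dilates $DA$, one after another. Fill every unused position with the preceding term plus 1, starting from $a_1=1$. To each dilate attach the event $\{Dx\}\in H$. This event has period $1/D$ and is a finite union of intervals with rational endpoints.

Choose each new $D$ larger than all earlier terms and divisible by the denominators of all earlier endpoints. Then the sequence increases, and all the attached events are independent. Let $F_n$ be the union of those belonging to $n$. $\square$

**PROOF OF THEOREM 2.** Consider (B) first. Choose $\gamma'$ with $\max(\gamma,0)<\gamma'<\kappa$. For each large $n=2^\nu$ let $A_n$ be given by Theorem 1(C) for $\gamma'$. By (3) and the pigeonhole principle, there is a power of 2, say $K_n$, with
$$\tfrac12e^{\gamma'\ell^2}\le K_n\le2^{\ell^3}\quad\text{and}\quad\pi_n\ge L^{-1+\delta/2}.$$
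Apply Lemma 3 with $t_n=K_n/(n\lceil\ell\rceil)\ge\Delta_n(\gamma)$. Since $L=\nu\log2$, we have $\sum P(F_n)=\infty$. By Borel–Cantelli, $\Gamma_n(t_n)/t_n\ge\ell$ infinitely often w.p. 1.

For (A), take $A=\{a_1,\dots,a_n\}$ and $K\ge1$. Write $\Gamma_n(t)/t=V+V'$, where $V$ comes from the terms $k\le K$ of (10). By (2),
$$\int V'=1-\int V=\Pr(M>K).$$
In $\int V^2$ use Lemma 2 for pairs of terms with $c\ne c'$, and nesting for the others. This gives
$$\int V^2\le1+(nt)^{-2}\sum_c\sum_{k\le K}(2k-1)t/X_k(c)\le1+2K/(nt).$$
Thus $\int(V-1)^2\le2\Pr(M>K)+2K/(nt)$. For $0<\epsilon<1$ it follows that
$$P(|\Gamma_n(t)/t-1|>\epsilon)\le C\epsilon^{-2}\big(\Pr(M>K)+K/(nt)\big).\tag{11}$$

Fix $\gamma'\in(\kappa,\gamma)$. Take $K=nt/L^3$, and sum (11) over the $O(L)$ points $t=(1+\epsilon)^{-j}$ in $[\Delta_n(\gamma'),1]$. The corresponding numbers $K^{-\tau_0/\ell}$ form a geometric progression with sum $O(\ell L^{-\gamma'\tau_0})$. By Theorem 1(A) with $\tau=\tau_0$, the total is at most
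$$L^{-1-(\gamma'-\kappa)\tau_0+o(1)}+O(L^{-2}).$$
This is summable along $n=\lceil(1+\epsilon)^\nu\rceil$. So w.p. 1 we eventually have $|\Gamma_n(t)/t-1|\le\epsilon$ at all these $n$ and $t$. Since $n\Gamma_n(t)$ is nondecreasing in both variables and $\gamma'<\gamma$, the limit superior in (A) is $O(\epsilon)$ w.p. 1. Let $\epsilon\to0$. $\square$

**COROLLARY 1.** *Let $\psi:\mathbb N\to(0,1]$ be nonincreasing, and suppose that $\psi(i)\ge\Delta_i(\gamma)$ for some $\gamma>\kappa$ and all large $i$. Then for every sequence of distinct positive integers*
$$\#\{i\le n:\{a_ix\}\le\psi(i)\}\sim\sum_{i\le n}\psi(i)\quad\text{w.p. 1.}$$

**PROOF.** Put $n_j=\lceil(1+\epsilon)^j\rceil$. Apply Theorem 2(A), with a slightly smaller $\gamma$, at $n_j$ and $n_{j+1}$. The count over $n_j<i\le n_{j+1}$ then lies between $(1-o(1))(n_{j+1}-n_j)\psi(n_{j+1})$ and $(1+o(1))(n_{j+1}-n_j)\psi(n_j)$. Compare these bounds with the sums of $\psi$ over the following and the preceding block. Since $\sum\psi=\infty$, all limit points of the ratio of the two sides lie in $[(1+\epsilon)^{-1},1+\epsilon]$. $\square$

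## 4. A weighted Glivenko–Cantelli theorem

**DEFINITION.** Put $\chi(t)=\log\log(e^e/t)$. Let $\mathcal H$ be the set of positive nondecreasing functions $h$ on $(0,1]$ that satisfy at least one of the following:

(a) $\int_0^1(1/h)\,dI<\infty$, and $h(t)/t$ is nonincreasing near 0;

(b) $\int_0^1(\chi^\beta/h)\,dI<\infty$ for some $\beta>3/2$.

**THEOREM 3.** (A) *If $h\in\mathcal H$, then for every sequence of distinct positive integers, w.p. 1,*
$$\rho_h(\Gamma_n,I)\to0\qquad\text{and}\qquad n^{-1}\sum_{i=1}^n1/h(\xi_i)\to\int_0^1(1/h)\,dI.\tag{12}$$

(B) *If $h$ is positive and nondecreasing and $\int_0^1(1/h)\,dI=\infty$, then for some increasing sequence $\limsup\rho_h(\Gamma_n,I)=+\infty$ w.p. 1.*

(C) *There are an increasing sequence and a positive continuous nondecreasing $h$, with $\int_0^1(\chi^\beta/h)\,dI<\infty$ for every $\beta<3/2$, for which both quantities in (12) have limit superior $+\infty$ w.p. 1.*

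**PROOF.** Write $f=1/h$. We take the counterexamples first.

In (B), the sum of $nP(f>Rn)$ over $n=2^\nu$ diverges for each constant $R$. Hence there are $R_n\to\infty$ and rationals $0<t_n\le1/(2n)$ with $f(t_n)>R_nn$ and $\sum nt_n=\infty$. Apply Lemma 3 with $A_n=\{1\}$ and $K_n=1$. Infinitely many $F_n$ occur w.p. 1, and on $F_n$ we have $\rho_h(\Gamma_n,I)\ge R_n/2$.

For (C), let $m$ run over the large powers of 4, and put $s_m=2^{-\lceil\exp(6m)\rceil}$. For each power of 2, say $K$, in $[e^{m^2},e^{2m^2}]$, put
$$n=K/(m^{3/2}s_m),\qquad K_n=K,\qquad t_n=s_m,$$
and let $A_n$ be given by Theorem 1(D). These $n$ are distinct powers of 2, and the hypotheses of Lemma 3 hold. We get $P(F_n)\ge C^{-1}m^{-2}$, and there are at least $m^2$ values of $K$ for each $m$. So w.p. 1, for infinitely many $m$, one of the corresponding $n$ has $\Gamma_n(s_m)\ge m^{3/2}s_m$.

Let $\phi$ be continuous and nonincreasing, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Define
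$$f(t)=1+\sum_m\frac{\log m}{m^{3/2}s_m}\,\phi(t/s_m).$$
Since $\chi(s_m)\sim6m$, we have $\int f\chi^\beta dI\le C+C\sum_mm^{\beta-3/2}\log m<\infty$ for $0\le\beta<3/2$. At the pairs $(m,n)$ just found, $\rho_h(\Gamma_n,I)\ge\frac12\log m$ and $n^{-1}\sum f(\xi_i)\ge f(s_m)\Gamma_n(s_m)\ge\log m$. This proves (C).

For (A) it is enough to show that
$$\lim_{\epsilon\to0}\limsup_{n\to\infty}n^{-1}\sum_{i=1}^nf(\xi_i)1_{[0,\epsilon]}(\xi_i)=0\quad\text{w.p. 1.}\tag{13}$$
Indeed, as in [14], this average dominates $\sup_{t\le\epsilon}\Gamma_n(t)/h(t)$, while $t/h(t)\le\int_0^tf\,dI$. On $[\epsilon,1]$, both parts of (12) follow from the uniform convergence of $\Gamma_n$. At the cost of a factor 2, we need only consider $n=2^\nu$ in (13).

Put $\alpha_i=2^{-i}f(2^{-i-1})$, so that $\sum\alpha_i<\infty$. Under (a) the $\alpha_i$ are eventually nonincreasing. Under (b), $\sum\alpha_i(\log i)^\beta<\infty$. For $\epsilon=2^{-i_0}$, the average in (13) is at most
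$$\sum_{i\ge i_0}\alpha_i2^i\Gamma_n(2^{-i}).$$

By Theorem 2(A), w.p. 1, $2^i\Gamma_n(2^{-i})\to1$ uniformly for $0\le i<\nu-\ell^3$. The terms with $i>\nu+\ell^3$ all vanish, except with probability at most $2^{-\ell^3}$, which is summable in $\nu$. There remains the window $|i-\nu|\le\ell^3$. Let $S_\nu$ be its contribution, and let $\sigma_\nu$ be the sum of the $\alpha_i$ in it. We must show that $S_\nu\to0$ w.p. 1.

Put $b_{\nu i}=\alpha_i2^{i-\nu}$. By (10), $S_\nu=\sum_c\Phi_c$, where
$$\Phi_c=\sum_{|i-\nu|\le\ell^3}\phi_{ci},\qquad\phi_{ci}(x)=b_{\nu i}\,\#\{k:\ c\le x\le c+2^{-i}/X_k(c)\}.$$
Lemma 2 gives $\sum_{c\ne c'}\int\Phi_c\Phi_{c'}\le\sigma_\nu^2$. Since $\min(S_\nu,1)\le\sum_c\min(\Phi_c,1)$,
$$\int\min(S_\nu,1)^2\le\sigma_\nu^2+\sum_c\int\min(\Phi_c,1)^2.\tag{14}$$
It suffices to prove that the right side is summable in $\nu$.

Suppose that (a) holds. For large $\nu$, all $\alpha_i$ in the window are at most $\alpha^*=\alpha_{\lfloor\nu/2\rfloor}=O(1/\nu)$. Hence $\sigma_\nu^2=O(\ell^6/\nu^2)$. Summing a geometric series in $i$ gives
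$$\Phi_c(x)\le\frac{2\alpha^*}{n(x-c)}\sum_k\frac1{X_k(c)}\qquad\text{for }x>c.$$
Now $\int_0^\infty\min(B/y,1)^2dy=2B$. So by (2) the last sum in (14) is at most $4\alpha^*$, which is summable in $\nu$.

Suppose that (b) holds. A large index $i$ lies in $O((\log i)^3)$ windows, and for each of them $\nu\sim i$ and $\ell\sim\log i$. Also $\sigma_\nu\le C\ell^{-\beta}$. Since $3-\beta<\beta$,
$$\sum_\nu\sigma_\nu^2\le C+C\sum_{i\ge2}\alpha_i(\log i)^{3-\beta}<\infty.$$

Put $\eta=\ell^{-6}$ and $\Psi(y)=\min(y,1)1_{\{y>\eta\}}$. The terms $\phi_{ci}\le\eta$ of $\Phi_c$ add up to at most $3\ell^{-3}$. Therefore
$$\min(\Phi_c,1)^2\le6\ell^{-3}\Phi_c+2\sum_i\Psi(\phi_{ci}).$$
The first term contributes $6\ell^{-3}\sigma_\nu$ to (14), which is summable. For the second, fix a large $i$, write $b=b_{\nu i}$, and sum $\sum_c\int\Psi(\phi_{ci})$ over the windows containing $i$. Note that $b$ is halved each time $\nu$ increases by 1.

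If $b>1$, then $\sum_c\int\Psi(\phi_{ci})\le n2^{-i}=\alpha_i/b$. These $\nu$ contribute at most $2\alpha_i$ in all.

If $b\le1$, then for every integer $N\ge0$
$$\Psi(bN)\le4b\,\#\{k\le N:\ \eta/2<bk\le1\}.$$
To see this when $bN>\eta$, count the $k$ in $(N'/2,N']$, where $N'=\min(N,\lfloor1/b\rfloor)$. By (2) it follows that
$$\sum_c\int\Psi(\phi_{ci})\le4\alpha_i\Pr(\eta/2<bM\le1),\tag{15}$$
where $M$ is the multiplicity of $\{a_1,\dots,a_n\}$.

A given interval $[2^k,2^{k+1})$ meets $(\eta/(2b),1/b]$ for only $O(\log\log i)$ values of $\nu$. By Theorem 1(B) and (3), the probabilities in (15) therefore add up to at most
$$C\log\log i\,\Big(1+\sum_{1\le k\le C(\log i)^3}\frac{(\log i)^{3/2}\log\log i}{k}\Big)+\frac{C(\log i)^3}{i^4}\le C(\log i)^{3/2}(\log\log i)^3.$$
After multiplication by $\alpha_i$ this is summable in $i$. Thus (14) is summable, and (13) holds. $\square$

**REMARK 1.** The proof shows that (b) may be weakened to $\int_0^1\chi^{3/2}(1+\log\chi)^3h^{-1}dI<\infty$.

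**REMARK 2.** The exponent $3/2$ arises as $2-\frac12$. In the construction for (C), the multiplicity can be placed on any one of about $\ell^2$ dyadic scales, so the same level $t$ is tested at about $\ell^2$ different sample sizes. At each of them the multiplicity falls on the intended scale with probability of order $\ell^{-1/2}$. Theorem 1(B) and (3) show that no choice of sets improves the total by more than a power of $\log\ell$.

**REMARK 3.** Replacing $x$ by $1-x$ replaces $\xi_i$ by $1-\xi_i$ w.p. 1. So Theorems 2 and 3 have mirror images at $t=1$.

## 5. Strong laws for $T_n$

Let $T_n$ be as in (1), and let $J_n$ be the step function equal to $c_{ni}$ on $((i-1)/n,i/n]$. Put $t_{ni}=i/(n+1)$.

**ASSUMPTION 1 (Growth).** One of the following holds.

(i) The $c_{ni}$ are bounded, and $|g(t)|\le1/h(t)+1/h(1-t)$ for some $h\in\mathcal H$.

(ii) For some real $b_1,b_2$ and some $0<\delta\le1$,
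$$|c_{ni}|\le Ct_{ni}^{-b_1}(1-t_{ni})^{-b_2},\qquad|g(t)|\le Ct^{-1+b_1+\delta}(1-t)^{-1+b_2+\delta}.$$

**ASSUMPTION 2 (Limits).** The function $g$ is continuous a.e., and $J_n\to J$ a.e.

The bounds in (ii) are those used in [14] for independent rv's. The argument for (i) is in the spirit of van Zwet [13].

**THEOREM 4.** *Under Assumptions 1 and 2, for every sequence of distinct positive integers,*
$$\lim_{n\to\infty}T_n=\int_0^1Jg\,dI\quad\text{w.p. 1.}$$

**PROOF.** Let $\Gamma_n^{-1}$ be the empirical quantile function, so that $T_n=\int_0^1J_n\,g(\Gamma_n^{-1})\,dI$. W.p. 1 the integrand converges a.e. to $Jg$.

Under (i) the integrand is dominated by $C/h(\Gamma_n^{-1})+C/h(1-\Gamma_n^{-1})$. These functions converge a.e. By Theorem 3(A) and Remark 3, their integrals converge to the integral of the limit. So the generalized dominated convergence theorem applies.

Under (ii) fix $\tau>1$. By Theorem 3(A) with $h(t)=t^{1/\tau}$, w.p. 1 we eventually have $\Gamma_n(t)\le2t^{1/\tau}$ for all $t$. By Theorem 2(A), eventually $\Gamma_n(t)\ge t/2$ on $[n^{-1/\tau},1]$. Hence, for large $n$ and all $i$,
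$$C^{-1}t_{ni}^\tau\le\xi_{ni}\le Ct_{ni}^{1/\tau}.$$
The same inequalities relate $1-\xi_{ni}$ to $1-t_{ni}$. For $\tau$ close enough to 1 they give $|c_{ni}g(\xi_{ni})|\le C[t_{ni}(1-t_{ni})]^{-1+\delta/2}$. The integrand is then bounded by $C[t(1-t)]^{-1+\delta/2}$, and dominated convergence finishes the proof. $\square$

**EXAMPLE 1.** For $\lambda>1$, the function $t(\log(e/t))^\lambda$ agrees near 0 with a function satisfying (a). So for every sequence of distinct positive integers
$$n^{-1}\sum_{i=1}^n\frac1{\xi_i(\log(e/\xi_i))^\lambda}\to\frac1{\lambda-1}\quad\text{w.p. 1.}$$
This is the whole range in which the integral is finite. The condition obtained from variance bounds in Section 1 requires $\lambda>3/2$.

**EXAMPLE 2.** Take $g=I$ and $c_{ni}=(i/n)^{-2+\delta}$ with $0<\delta\le1$, as in Example 3 of [14]. The score function is not integrable, but (ii) holds with $b_1=2-\delta$ and $b_2=0$. So $T_n\to1/\delta$ w.p. 1 along every sequence of distinct positive integers.

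**EXAMPLE 3.** Let $F$ be a df and put $Y_i=F^{-1}(\xi_i)$. Suppose that
$$E|Y_1|\big(\log\log(e^e+|Y_1|)\big)^\beta<\infty\tag{16}$$
for some $\beta>3/2$. Put $1/h(t)=1+\max(|F^{-1}(t/2)|,|F^{-1}(1-t/2)|)$. Splitting the integral according to whether $1/h(t)\le t^{-1/2}$ shows that $h$ satisfies (b). By Theorem 4, the sample mean of the $Y$'s converges to $EY_1$ w.p. 1 for every sequence of distinct positive integers.

Now take $F^{-1}=-1/h$, with $h$ and the sequence from Theorem 3(C). Since $1/h(t)\le C/t$, (16) holds for every $\beta<3/2$. Yet the sample mean is unbounded w.p. 1.

## REFERENCES

[1] AISTLEITNER, C., BERKES, I. and SEIP, K. (2015). GCD sums from Poisson integrals and systems of dilated functions. *J. Eur. Math. Soc.* **17** 1517–1546.

[2] ARIKAN, E. (1996). An inequality on guessing and its application to sequential decoding. *IEEE Trans. Inform. Theory* **42** 99–105.

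[3] BECKNER, W. (1975). Inequalities in Fourier analysis. *Ann. of Math.* **102** 159–182.

[4] BONDARENKO, A. and SEIP, K. (2015). GCD sums and complete sets of square-free numbers. *Bull. London Math. Soc.* **47** 29–41.

[5] BONDARENKO, A. and SEIP, K. (2017). Large greatest common divisor sums and extreme values of the Riemann zeta function. *Duke Math. J.* **166** 1685–1701.

[6] CASSELS, J. W. S. (1950). Some metrical theorems in Diophantine approximation. I. *Proc. Cambridge Philos. Soc.* **46** 209–218.

[7] DUFFIN, R. J. and SCHAEFFER, A. C. (1941). Khintchine's problem in metric Diophantine approximation. *Duke Math. J.* **8** 243–255.

[8] DYER, T. and HARMAN, G. (1986). Sums involving common divisors. *J. London Math. Soc.* **34** 1–11.

[9] GREEN, B. and WALKER, A. (2021). Extremal problems for GCDs. *Combin. Probab. Comput.* **30** 922–929.

[10] HAUKE-TREUER, M. and MUNSCH, M. (2026). Diophantine approximation with restricted denominators, metric gaps, and GCD sums of rough numbers. arXiv:2611.41149.

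[11] KOUKOULOPOULOS, D. and MAYNARD, J. (2020). On the Duffin–Schaeffer conjecture. *Ann. of Math.* **192** 251–307.

[12] MARSTRAND, J. M. (1970). On Khinchin's conjecture about strong uniform distribution. *Proc. London Math. Soc.* **21** 540–556.

[13] VAN ZWET, W. R. (1980). A strong law for linear functions of order statistics. *Ann. Probab.* **8** 986–990.

[14] WELLNER, J. A. (1977). A Glivenko–Cantelli theorem and strong laws of large numbers for functions of order statistics. *Ann. Statist.* **5** 473–480.

[15] WELLNER, J. A. (1978). Limit theorems for the ratio of the empirical distribution function to the true distribution function. *Z. Wahrsch. Verw. Gebiete* **45** 73–88.

[16] WEYL, H. (1916). Über die Gleichverteilung von Zahlen mod. Eins. *Math. Ann.* **77** 313–352.
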